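# A Stable Sum-Product Layer Needs About |G| Features in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many latent features the $G$-invariant Sum-Product network of Kicki et al. needs in order to be *stable*. This means that every feature has bounded range, and that each 1-Lipschitz invariant function on the unit cube is approximated to accuracy $\epsilon$ by a 1-Lipschitz output map. For $n$ inputs of dimension $d$, we show that $O(|G|\,nd\log(nd/\epsilon))$ features suffice for every $G\le S_n$. For explicit groups of order $2^{n^{\Omega(1)}}$, we show that $\Omega(|G|)$ features are necessary at $\epsilon=1/4$, whatever the element-wise input networks are.

For the alternating group $A_n$, with $d$ fixed and $\epsilon=n^{-2/d}/4$, the required number is $2^{\Theta(n)}$, and subtracting features in pairs lowers it to $2^{O(\sqrt n\log n)}$. Linear recombination does not repair the layer in general. For an abelian group with only $n+1$ generating invariants on scalar inputs, $2^{\Omega(n)}$ features remain necessary at $\epsilon=1/10$.

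## 1 Introduction

A common way to build a symmetry into a neural network is to compute a vector of invariant features and pass it to an unconstrained network [2, 3]. Universality only requires the features to take different values on different orbits. An output network with a moderate Lipschitz constant needs more: the values must differ by a visible fraction of their range.

As an example, take $k$ pairs of numbers $(a_i,b_i)$, and let $E_k\le S_{2k}$ be the group that exchanges the two entries in an even number of pairs. An orbit is described by the $k$ unordered pairs and one sign. The polynomial $\prod_i(a_i-b_i)$ records this sign, but on most of the unit cube it is exponentially smaller than its maximum. The function
$$Q=\prod_i\operatorname{sgn}(a_i-b_i)\cdot\min_i|a_i-b_i|$$
records it without this loss. One may hope that products with learned factors can do as well as $Q$.

Kicki et al. [1] introduced such a layer, which sums products of learned functions over a group $G\le S_n$. They state that it is universal once its width reaches the number $N_{inv}$ of generating polynomial invariants. They also conjecture that fewer features suffice in practice. Their error bound contains the Lipschitz constant of the output network, which they do not estimate.

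When this constant is ignored, small widths do suffice. The method of Dym and Gortler [4], applied with polynomial factors, gives $2nd+1$ features, and the lower bounds for sum pooling in [5] are also of order $nd$. The obstructions to bi-Lipschitz invariants in [6, 7] concern arbitrarily close inputs, so they give no width bound at a fixed accuracy. Dym, Lu and Mizrachi [8] observe that Vandermonde features are unstable and replace them by sorting. Exponential lower bounds are known for the number of products in an antisymmetric function [9], for linear combinations of determinants [10], and for sum pooling with analytic activations [11]. We know of no superpolynomial bound on the width of the Sum-Product layer with arbitrary factors and a nonlinear Lipschitz output.

Our goal is to find how narrow the layer can be when the Lipschitz constant is controlled. In the worst case the answer is $|G|$, up to a factor $O(nd\log(nd/\epsilon))$. It can be exponential in $n$ even when $N_{inv}=n+1$.

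## 2 The Stable Width of the Sum-Product Layer

Let $G\le S_n$ act on $V=[0,1]^{n\times d}$ by permuting the vectors $x_1,\dots,x_n$. We write $d$ and $N$ for the parameters $n_{in}$ and $n_{mid}$ of [1]. A *Sum-Product feature* is a function
$$F(x)=\sum_{g\in G}\prod_{j=1}^n\phi_j(x_{g(j)}),\tag{1}$$
where the $\phi_j:[0,1]^d\to\mathbb R$ are arbitrary continuous functions. A *layer* of width $N$ is a vector $\mathbf F=(F_1,\dots,F_N)$ of features, each with its own factors. This is the layer of [1, Section 2]. Input networks that see several $x_i$ at once are outside this definition.

A *target* is a $G$-invariant function $f:V\to\mathbb R$ that is 1-Lipschitz in the maximum norm. For $0<\epsilon\le1/2$, we call $\mathbf F$ *$\epsilon$-stable* if two conditions hold:

- The range of each coordinate of $\mathbf F$ lies in an interval of length 2.
- For every target $f$ there is a map $f_{out}:\mathbb R^N\to\mathbb R$, 1-Lipschitz in the Euclidean norm, with $\sup_V|f-f_{out}\circ\mathbf F|\le\epsilon$.

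The *stable width* $w(G,d,\epsilon)$ is the least width of an $\epsilon$-stable layer. It counts features only, and not the sizes of networks realizing $\phi_j$ and $f_{out}$.

Fixing the Lipschitz constant at 1 loses nothing. If $f_{out}$ is $L$-Lipschitz, we can repeat the layer $\lceil L^2\rceil$ times and apply $f_{out}$ to the average of the copies. Hence **each lower bound below is a lower bound on $N\lceil L^2\rceil$**. Each is proved for a single target, so it also applies to a layer trained for that target.

Throughout, $c$ and $C$ denote positive absolute constants, and $\Lambda=nd\log(nd/\epsilon)$. The proofs of the propositions are in the supplementary material.

**Proposition 1.**

1. *For every $G\le S_n$, we have $w(G,d,\epsilon)\le C|G|\Lambda$.*
2. *Let $m\ge3$ and $n=m^7$. Arrange the $n$ inputs in an $m\times m^6$ array, and let $G\cong A_m$ permute its rows. Then $w(G,d,\epsilon)\ge c|G|$ for all $d$ and all $\epsilon\le1/4$.*

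In the second part $|G|=m!/2$. For fixed $d$ and $\epsilon$, the two bounds therefore agree up to a power of $\log|G|$.

## 3 Analysis of Groups with Few Invariants

We now consider $A_n$ in its natural action, which is one of the groups used in [1], and the group $E_k$ with $n=2k$. For $d=1$, both invariant rings are generated by $n+1$ orbit sums of monomials. For $A_n$ these are the power sums and the orbit sum of $x_1^{n-1}x_2^{n-2}\cdots x_{n-1}$. For $E_k$ they are $a_i+b_i$, $a_ib_i$ and the orbit sum of $a_1\cdots a_k$.

### 3.1 Compared Layers

We compare the layer (1) with two alternatives.

**Recombined layer.** This is a map $W\mathbf F$, where $\mathbf F$ is a layer of width $N$ and $W$ is any real $N\times N$ matrix. Only $W\mathbf F$ has to be $\epsilon$-stable, so arbitrarily large cancellations between features are allowed. We denote the least such $N$ by $w^*(G,d,\epsilon)$. Clearly $w^*\le w$.

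**Sorting layer, for $d=1$.** For $E_k$, sort each pair and append $Q$. For $A_n$, follow [8]: sort all entries, and let $Q$ be the smallest gap times the sign of the sorting permutation. In both cases
$$\min_{g\in G}\|x-gy\|_\infty\le\|\operatorname{sort}x-\operatorname{sort}y\|_\infty+|Q(x)-Q(y)|.$$
Indeed, if the signs of $Q(x)$ and $Q(y)$ are opposite, exchanging the two entries that define $|Q(x)|$ corrects the sign at cost $|Q(x)|$. Two copies of this layer are therefore stable for every $\epsilon$, with the output map (2) below. The lower bounds that follow are thus caused by the architecture and not by the groups.

### 3.2 Results for the Alternating Group

**Proposition 2.** *Let $n$ be sufficiently large.*

1. *If $\epsilon\le n^{-2/d}/4$, then $w(A_n,d,\epsilon)\ge e^{cn}$.*
2. *For all $d$ and $\epsilon$, we have $w(A_n,d,\epsilon)\le Ce^n\Lambda$ and $w^*(A_n,d,\epsilon)\le e^{C\sqrt n\log n}\Lambda$.*

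An $A_n$-feature is the average of a permanent and a determinant. Only the determinant detects the sign, and we show that its typical value is exponentially smaller than the range of the feature. Subtracting two features cancels the permanent, which makes the subexponential bound possible.

### 3.3 Results for the Even Exchange Group

For $E_k$, no linear operation removes the exponential loss.

**Proposition 3.** *For all sufficiently large $k$, all $d$ and all $\epsilon\le1/10$,*
$$w^*(E_k,d,\epsilon)\ge|E_k|^{c}=2^{c(k-1)}.$$

Table 1: Number of features for $d=1$ and $\epsilon=1/(4n^2)$.

| Layer | $A_n$ | $E_{n/2}$ |
|---|---|---|
| Sum-Product, stability not required | $\le n+1$ | $\le n+1$ |
| Sorting, stable | $\le2n+2$ | $\le2n+2$ |
| **Sum-Product, stable** | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| **Recombined, stable** | $\le2^{O(\sqrt n\log n)}$ | $2^{\Theta(n)}$ |

## 4 Conclusion

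A stable Sum-Product layer needs at most about $|G|$ features, and for some groups it needs that many. Learned factors do not prevent an exponential width or Lipschitz constant, even when the invariant ring has $n+1$ generators. Linear recombination helps for $A_n$ but leaves the cost exponential for $E_k$.

The constants in the exponents of Propositions 2 and 3 are not optimized. We also do not determine $w^*(A_n,d,\epsilon)$, or the worst-case power of $|G|$ for recombined layers.

## 5 Supplementary Material

We first reduce the upper and the lower bounds to mean-square estimates for one feature. Then we prove the three propositions.

### 5.1 Reduction to a Single Feature

Formula (1) also defines features on words over a finite alphabet.

**Lemma 1.** *Suppose that over every finite alphabet there is a random feature $F$ with $|F|\le1$ and $\mathbb E(F(u)-F(v))^2\ge\kappa$ for all words $u,v$ in different orbits. Then $w\le C\Lambda/\kappa$. If $F$ is instead a difference of two features, then $w^*\le C\Lambda/\kappa$.*

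*Proof.* Put $J=4nd$ and $R=\lceil J/\epsilon\rceil$. Choose a uniform shift $s\in\{0,\dots,J-1\}$, and give the grid point $i/R$ the label $\lfloor(i+s)/J\rfloor$. Label the points of the $d$-dimensional grid coordinatewise.

Draw $F$ over the alphabet of labels, and extend its factors to $[0,1]^d$ by multilinear interpolation on each grid cube. Every value of the extended feature is a convex combination of values on words, so $|F|\le1$ on $V$.

Let $d_G(x,y)=\min_g\|x-gy\|_\infty$, and suppose that $d_G(x,y)>\epsilon$. For each of the $2nd$ coordinates of $(x,y)$, fix a grid interval containing it. Call $s$ *good* if each of these intervals has equal labels at its two endpoints. An interval excludes one shift, so at least half of the shifts are good.

For a good shift, $F(x)=F(u)$ and $F(y)=F(v)$, where $u$ and $v$ are the words of labels. Numbers with the same label differ by less than $\epsilon$, so $u$ and $v$ lie in different orbits. Hence
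$$Y=\tfrac14\,\mathbf 1[s\text{ is good}]\,(F(x)-F(y))^2$$
lies in $[0,1]$ and has mean at least $\kappa/8$. It depends on $(x,y)$ only through the chosen intervals, for which there are at most $R^{2nd}$ possibilities.

Take $N$ independent features and put $\lambda=N\kappa/8$. By the Chernoff bound, the $N$ copies of $Y$ sum to less than $\lambda/2$ with probability at most $e^{-\lambda/8}$. If $\lambda\ge16nd\log R+1$, a union bound gives a layer with $\|\mathbf F(x)-\mathbf F(y)\|_2\ge1$ whenever $d_G(x,y)>\epsilon$.

Since $d_G\le1$, every target satisfies $f(x)-f(y)\le\epsilon+\|\mathbf F(x)-\mathbf F(y)\|_2$. The 1-Lipschitz map
$$f_{out}(z)=\min_{y\in V}\big(f(y)+\|z-\mathbf F(y)\|_2\big)\tag{2}$$
therefore satisfies $f-\epsilon\le f_{out}\circ\mathbf F\le f$. Using differences only doubles the width. ∎

**Lemma 2.** *Let $G$ have index 2 in $H\le S_n$, and let $\tau\in H\setminus G$. Let $X\subset V$ be a finite $H$-invariant set on which $H$ acts freely, with distinct points at distance at least $\delta>2\epsilon$ in the maximum norm. If a random input $x$ lies in $X$ with probability at least $1/2$, then every $\epsilon$-stable map $\mathbf F$ satisfies*
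$$\sum_r\mathbb E\,(F_r(x)-F_r(\tau x))^2\ge(\delta-2\epsilon)^2/2.$$

*Proof.* Each $H$-orbit in $X$ splits into two $G$-orbits. Choose one of the two, and let $Z$ be the union of the chosen orbits. The target $f=\operatorname{dist}_\infty(\cdot,Z)$ has $|f(x)-f(\tau x)|\ge\delta$ on $X$. Hence $\|\mathbf F(x)-\mathbf F(\tau x)\|_2\ge\delta-2\epsilon$ on $X$. ∎

Now let $F$ be an $A_m$-feature over a finite alphabet $\mathcal A$, with factors $\phi=(\phi_1,\dots,\phi_m)$. Write $D(x)$ and $P(x)$ for the determinant and the permanent of the matrix $(\phi_j(x_i))$. For a transposition $\tau$,
$$F(x)-F(\tau x)=D(x),\qquad F(x)+F(\tau x)=P(x).\tag{3}$$
Let the letters of $x$ be independent with law $\mu$, and put $\Sigma=\mathbb E_\mu\phi\phi^T$. Expanding the squares gives the standard identities (see [13] for the first)
$$\mathbb ED^2=m!\det\Sigma,\qquad\mathbb EP^2=m!\operatorname{per}\Sigma.\tag{4}$$
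Finally, for any complex numbers $(t_a)_{a\in\mathcal A}$, multilinearity gives
$$\frac{m!}2\prod_{j=1}^m\Big(\sum_at_a\phi_j(a)\Big)=\sum_{x\in\mathcal A^m}t_{x_1}\cdots t_{x_m}F(x).\tag{5}$$

Stability bounds $\operatorname{osc}F=\max F-\min F$ rather than $\|F\|_\infty$. The next lemma handles nearly constant features. Both quantities are taken over $\mathcal A^m$.

**Lemma 3.** *Let $m\ge3$. If $\|F\|_\infty>100\operatorname{osc}F$, then $\mathbb ED^2\le10^4(\operatorname{osc}F)^2/m!$.*

*Proof.* Fix $a_0\in\mathcal A$. Since $F(a_0,\dots,a_0)\ne0$ and the claim is homogeneous in each factor, we may assume that $\phi(a_0)=\mathbf 1$. Then $\omega=2\operatorname{osc}F/m!\le1/99$.

For $a\in\mathcal A$, let $p(t)=\prod_j(1-t+t\phi_j(a))$. By (5), $p(t)\in[1-\omega,1+\omega]$ for $0\le t\le1$. No factor vanishes on this interval, so $\phi_j(a)>0$. Moreover,
$$\prod_j\Big(1+\frac{(\phi_j(a)-1)^2}{4\phi_j(a)}\Big)=\frac{p(1/2)^2}{p(1)}\le1+4\omega.$$
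Thus $\sum_j(\phi_j(a)-1)^2/\phi_j(a)\le16\omega<1/2$. This forces $\phi_j(a)\le2$, and then $\|\phi(a)-\mathbf 1\|_2^2\le32\omega<1$.

Use an orthonormal basis whose first vector is $\mathbf 1/\sqrt m$. The first diagonal entry of $\Sigma$ is at most $3m$, and the others sum to at most $32\omega$. Hadamard's inequality and the inequality of means give
$$\det\Sigma\le3m\Big(\frac{32\omega}{m-1}\Big)^{m-1}\le2304\,\omega^2.$$
The claim follows from (4). ∎

### 5.2 Proof of Proposition 1

**Upper bound.** Let all the values $\phi_j(a)$ be independent random signs. The variables $\prod_j\phi_j(u_j)$, indexed by words $u$, are orthonormal. After dividing $\phi_1$ by $|G|$, the value $F(u)$ is their average over the orbit $Gu$. Hence $|F|\le1$, and for different orbits
$$\mathbb E(F(u)-F(v))^2=\frac1{|Gu|}+\frac1{|Gv|}\ge\frac2{|G|}.$$
Lemma 1 applies.

**Lower bound.** Put $\ell=m^6$ and $p=m^{-5}$. Restrict every input to two opposite corners of $[0,1]^d$, denoted 0 and 1. A feature then becomes an $A_m$-feature over the alphabet of rows $\mathcal A=\{0,1\}^\ell$, with factors
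$$\phi_j(a)=\prod_{s=1}^\ell\phi_{js}(a_s).$$
Under $\mu$, let the bits be independent and equal to 1 with probability $p$. Two independent rows coincide with probability at most $e^{-p\ell}=e^{-m}$. So all $m$ rows are distinct with probability at least $1/2$.

Let $U_j=\max_a|\phi_j(a)|$. We may assume that every $U_j$ is positive, since otherwise $D=0$.

*Step 1: second moments of the factors.* Fix $j$, and put $\alpha_s=\phi_{js}(0)^2$ and $\beta_s=\max(\phi_{js}(0)^2,\phi_{js}(1)^2)$. The polynomial $h(t)=\prod_s(\alpha_s+t(\beta_s-\alpha_s))$ has nonnegative coefficients, so it is convex on $[0,1]$. Therefore
$$\mathbb E_\mu\phi_j^2\le h(p)\le h(0)+p\,h(1)=\phi_j(0)^2+pU_j^2.\tag{6}$$

*Step 2: the maximum of the feature.* We bound a product of linear forms from below, as is done for polarization constants [12]. Let $a^0$ be the zero row, and let $a^j$ be a row with $|\phi_j(a^j)|=U_j$. Put $t_0=1-1/m$ and $t_1=\dots=t_m=m^{-2}$, so that $\sum_it_i=1$.

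For independent uniform points $\zeta_i$ on the unit circle, set $y_j=\sum_{i=0}^m\zeta_it_i\phi_j(a^i)$. By (5), we have $|G|\prod_j|y_j|\le\|F\|_\infty$.

Jensen's formula gives $\mathbb E_\zeta\log|\alpha\zeta+\beta|\ge\log|\alpha|$. Applying it to $\zeta_0$ and to $\zeta_j$, we obtain
$$\mathbb E\log|y_j|\ge\log b_j,\qquad b_j=\max\big(t_0|\phi_j(0)|,\;m^{-2}U_j\big).$$
Consequently,
$$\|F\|_\infty\ge|G|\prod_jb_j.\tag{7}$$

*Step 3: comparison.* By (6),
$$\mathbb E_\mu\phi_j^2\le(t_0^{-2}+pm^4)\,b_j^2\le t_0^{-2}(1+1/m)\,b_j^2.$$
Since $t_0^{-m}\le4$, Hadamard's inequality together with (4) and (7) gives
$$\mathbb ED^2\le m!\prod_j\mathbb E_\mu\phi_j^2\le16e\,m!\prod_jb_j^2\le\frac{64e}{m!}\|F\|_\infty^2.$$

Suppose that $\operatorname{osc}F\le2$. Then either $\|F\|_\infty\le200$ or Lemma 3 applies. In both cases $\mathbb ED^2\le C/m!$. Apply Lemma 2 with $H=S_m$, $\delta=1$ and $X$ the set of binary arrays with distinct rows. It gives $CN/m!\ge1/8$. ∎

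### 5.3 Proof of Proposition 2

We use three known facts. Here $S$ is a real positive semidefinite matrix, $\mu$ and $\nu$ are probability measures, and KL denotes relative entropy.

- **Marcus's inequality** [15]: $\operatorname{per}S\ge\prod_jS_{jj}$.
- **Wick's formula**, used for lower bounds on permanents in [16]: $\operatorname{per}S=\mathbb E\prod_j|g_j|^2$ for a circular complex Gaussian vector $g$ with covariance $S$.
- **The Gibbs inequality:** $\log\mathbb E_\mu e^X\ge\mathbb E_\nu X-\mathrm{KL}(\nu\|\mu)$.

**Lemma 4.** *There is an absolute constant $\eta>0$ with the following property. For all sufficiently large $n$, every map $\phi:\mathcal A\to\mathbb R^n$ on a finite set and every law $\mu$ on $\mathcal A$ satisfy*
$$\max(\|D\|_\infty^2,\|P\|_\infty^2)\ge e^{\eta n}\,\mathbb ED^2.$$

*Proof.* The idea is that a determinant with a small maximum forces the factors to be spread out, and spread-out factors force a large permanent.

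Put $K=4e^{10}$, and choose $\eta\in(0,1)$ with $10K\eta^{1/4}+2\eta\le1/8$. Suppose that the inequality fails. By (4), it still fails after we replace $\mu$ by a law maximizing $\det\Sigma$, and this maximum is positive. Rescale the factors so that $\Sigma_{jj}=1$.

Differentiating $\log\det\Sigma$ towards a point mass gives $\phi(a)^T\Sigma^{-1}\phi(a)\le n$ for all $a$. The mean of the left side is $n$, so equality holds on the support of $\mu$. This is John's position: $v=(n\Sigma)^{-1/2}\phi$ is a random unit vector with $\mathbb Evv^T=I/n$. We also write $\mu$ for the law of $v$, and we put $\psi=\sqrt n\,v$.

*Step 1: the factors are nearly orthonormal.* By (4), the second-moment matrix $\Sigma'$ of $\phi$ under any law on $\mathcal A$ satisfies
$$\operatorname{per}\Sigma'<e^{\eta n}\det\Sigma\le e^{\eta n}.\tag{8}$$
Taking $\Sigma'=\Sigma$ and using Marcus's inequality, we get $\det\Sigma>e^{-\eta n}$. The eigenvalues $\lambda_j$ of $\Sigma$ sum to $n$, so
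$$\mathbb E\|\phi-\psi\|_2^2=\sum_j(\sqrt{\lambda_j}-1)^2\le\sum_j(\lambda_j-1-\log\lambda_j)\le\eta n.\tag{9}$$

*Step 2: the fourth moments are small.* For independent $u,v\sim\mu$, put $t=n^2\,\mathbb E\langle u,v\rangle^4$. Jensen's inequality gives $t\ge1$.

Let $\nu$ be the volume sampling law of $(v_1,\dots,v_n)$, which has density $D^2/\mathbb ED^2$ with respect to $\mu^n$. This density is at most $e^{\eta n}$, so $\mathrm{KL}(\nu\|\mu^n)\le\eta n$.

Let $\Pi_i$ be the projection onto the orthogonal complement of $v_1,\dots,v_i$. The base-times-height formula shows that, under $\nu$, the conditional density of $v_{i+1}$ is
$$z_i(v)=\frac n{n-i}\|\Pi_iv\|_2^2.$$
The law $\nu$ is exchangeable, and $z_1(v)=\frac n{n-1}(1-\langle v_1,v\rangle^2)$. Hence
$$\mathbb E_\nu\langle v_r,v_s\rangle^2=\frac{n-t}{n(n-1)}\le\frac1n\qquad(r\ne s).$$

Fix $i$ with $n/4\le i\le n/2$. Put $S=\sum_{s\le i}v_sv_s^T$ and $q(v)=v^TSv$. Then
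$$\mathbb E_\nu\int(1-z_i)\,q\,d\mu=\frac{i(t-1)}{n(n-1)}\ge\frac{t-1}{4n},$$
and
$$\mathbb E_\nu\int q^2d\mu\le\frac{\mathbb E_\nu\operatorname{tr}S^2}n\le\frac{i+i^2/n}n\le1.$$
By Cauchy–Schwarz, $\mathbb E_\nu\int(z_i-1)^2d\mu\ge(t-1)^2/(16n^2)$.

We have $0\le z_i\le2$, and $z\log z-z+1\ge(z-1)^2/4$ on $[0,2]$. There are at least $n/5$ admissible values of $i$. The chain rule for relative entropy therefore gives $\eta n\ge(t-1)^2/(320n)$. For large $n$ it follows that $t\le20\sqrt\eta\,n$.

Finally, $t/n^2=\|\mathbb Ev^{\otimes4}\|^2\ge\sum_j(\mathbb Ev_j^4)^2$. Another application of Cauchy–Schwarz gives
$$\sum_j\mathbb E\psi_j^4\le n^2\sqrt{t/n}\le5\eta^{1/4}n^2.\tag{10}$$

*Step 3: a small sample sees half of the factors.* Draw $r=\lceil n/K\rceil$ independent letters $a_1,\dots,a_r$ from $\mu$. Let $\|\cdot\|_*$ be the $L^2$ norm of their empirical law. By (10),
$$\mathbb E\sum_j(\|\psi_j\|_*-1)^2\le\mathbb E\sum_j(\|\psi_j\|_*^2-1)^2\le\frac1r\sum_j\mathbb E\psi_j^4\le5K\eta^{1/4}n.$$
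Together with (9), this gives $\mathbb E\sum_j(\|\phi_j\|_*-1)^2\le n/8$. We can therefore fix a sample for which $\|\phi_j\|_*\ge1/2$ for at least $n/2$ indices $j$.

*Step 4: the permanent is large.* Let $\Sigma'$ correspond to the equal mixture of $\mu$ and this empirical law. By Wick's formula,
$$\operatorname{per}\Sigma'=2^{-n}\,\mathbb E\prod_j\Big|g_j+r^{-1/2}\sum_{i=1}^r\xi_i\phi_j(a_i)\Big|^2.$$
Here $g$ has covariance $\Sigma$, and the $\xi_i$ are standard complex Gaussians, independent of each other and of $g$.

Change the variance of each $\xi_i$ to $K$. The relative entropy of this change is $r(K-1-\log K)$, which is at most $2n$ for $n\ge K$. A circular complex Gaussian $Z$ with variance $\sigma^2$ has $\mathbb E\log|Z|^2=\log\sigma^2-\gamma$, where $\gamma$ is Euler's constant. The Gibbs inequality now gives
$$\log\operatorname{per}\Sigma'\ge\sum_j\log(1+K\|\phi_j\|_*^2)-(\log2+\gamma+2)n\ge\frac n2\log\frac K4-4n=n.$$
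This contradicts (8). ∎

**Lower bound.** Put $q=\lfloor n^{2/d}\rfloor$, and let $\mu$ be uniform on $\mathcal A=\{0,1/q,\dots,1\}^d$. Since $|\mathcal A|\ge n^2$, the $n$ letters are distinct with probability at least $1/2$.

By (3) and Lemma 4, every feature has $\mathbb ED^2\le4e^{-\eta n}\|F\|_\infty^2$. Combined with Lemma 3, this gives $\mathbb ED^2\le Ce^{-\eta n}$ whenever $\operatorname{osc}F\le2$.

Apply Lemma 2 with $H=S_n$, $\delta=1/q$ and $X$ the set of words with distinct letters. We have $\delta-2\epsilon\ge\delta/2\ge n^{-2}/2$, so $CNe^{-\eta n}\ge n^{-4}/8$. This proves part 1.

**Upper bounds.** Let $u$ and $v$ lie in different $A_n$-orbits. Either their multisets of letters differ, or $u$ has distinct letters and $v$ is an odd rearrangement of $u$. We give a random feature for each case, choose between the two with equal probability, and apply Lemma 1.

In the first case, assign independent signs $s(a)$ to the letters. Take $\phi_1=s/|G|$ and all other factors equal to 1. Then $F(u)=\frac1n\sum_is(u_i)$, and the mean-square difference is at least $2/n^2$.

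In the second case, choose a uniformly random map $h$ from the alphabet to $\{1,\dots,n\}$, and take $\phi_j=\mathbf 1[h=j]$. Then $F$ takes values in $\{0,1\}$, and $F(u)\ne F(v)$ with probability $n!/n^n\ge e^{-n}$. This proves the bound on $w$.

For $w^*$ we treat the second case with determinants. Exchanging $\phi_1$ and $\phi_2$ turns $(P+D)/2$ into $(P-D)/2$, so $D$ is a difference of two features. We need vectors whose largest determinant is not far above the mean. Examples of this kind go back to Pełczyński and Szarek [14], and we include a short derivation.

Take $n^2$ independent standard Gaussian vectors in $\mathbb R^n$. Let $\Delta$ and $\bar\Delta$ be the maximum and the average of the squared determinant over all $n^{2n}$ ordered $n$-tuples. Then $\mathbb E\bar\Delta\ge n!/2$.

A squared Gaussian determinant is a product of independent chi-square variables with $1,\dots,n$ degrees of freedom. Its $p$-th moment is
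$$\prod_{r=1}^n\prod_{i=0}^{p-1}(r+2i)\le(n!)^pe^{p^2(1+\log n)}.$$
Bounding the maximum by the $\ell_p$ norm with $p=\lceil\sqrt n\rceil$ gives $\mathbb E\Delta\le n!\,e^{C\sqrt n\log n}$. Hence some realization has $0<\Delta\le2e^{C\sqrt n\log n}\bar\Delta$.

For each letter $a$ independently, let $\phi(a)$ be a uniformly chosen vector of this realization. Then $D/\sqrt\Delta$ is bounded by 1, and its mean-square difference on $u$ and $v$ is $4\bar\Delta/\Delta$. Lemma 1 completes the proof. ∎

### 5.4 Proof of Proposition 3

A recombined feature may involve arbitrarily large cancellations, so its terms cannot be estimated separately. Instead we show that it correlates with a single product. The next proof uses the fourth-moment identity behind the product test of Harrow and Montanaro [17]. The idea of conditioning on some sites to simplify the others appears in [18].

**Lemma 5.** *For every $b\in\mathbb N$ and $\eta>0$ there is a constant $C_0$ with the following property. If $T\in(\mathbb C^b)^{\otimes k}$ is a sum of $N$ product tensors, then there are unit vectors $\beta_1,\dots,\beta_k$ with*
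$$|\langle T,\beta_1\otimes\dots\otimes\beta_k\rangle|^2\ge N^{-C_0}e^{-\eta k}\|T\|^2.$$

*Proof.* Assume that $\|T\|=1$, and put $B=b(b+1)/2$. For a tensor $S$ with $l$ sites, define
$$\Phi(S)=B^l\,\mathbb E|\langle S,u_1\otimes\dots\otimes u_l\rangle|^4,$$
where the $u_i$ are independent uniform unit vectors in $\mathbb C^b$. The identity $\mathbb E(uu^*)^{\otimes2}=(I+\mathrm{Swap})/(2B)$ gives
$$\Phi(S)=2^{-l}\sum_{J\subseteq\{1,\dots,l\}}\operatorname{tr}\rho_J^2,$$
where $\rho_J$ is the partial trace of $SS^*$ onto the sites in $J$. In particular, $\Phi(S)\le\|S\|^4$. For $S=T$, every $\rho_J$ has trace 1 and rank at most $N$, so $\Phi(T)\ge1/N$.

Fix a small $a\in(0,1)$. Consider all tensors obtained from $T$ by contracting some of its sites, possibly none, with unit vectors. Among them choose $S$ maximizing $\Phi(S)/\|S\|^{4-a}$. The ratio extends continuously by 0 at $S=0$, so a maximizer exists. Comparison with $T$ gives
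$$\|S\|^a\ge\frac{\Phi(S)}{\|S\|^{4-a}}\ge\frac1N.\tag{11}$$

Take any remaining site $i$ and put $\rho=\rho_{\{i\}}/\|S\|^2$. Contracting this site with $u$ gives a tensor $S_u$ with $\|S_u\|^2=\|S\|^2\,u^*\rho u$. By maximality,
$$\Phi(S)=B\,\mathbb E_u\Phi(S_u)\le\Phi(S)\cdot B\,\mathbb E_u(u^*\rho u)^{2-a/2}.$$
So $B\,\mathbb E_u(u^*\rho u)^{2-a/2}\ge1$. As $a\to0$, this quantity tends to $(1+\operatorname{tr}\rho^2)/2$, uniformly in $\rho$. We can therefore choose $a=a(b,\eta)$ so that $\operatorname{tr}\rho^2$ is close enough to 1 for the spectrum of $\rho$ to have entropy at most $\eta$.

Expand $S/\|S\|$ in the product of the eigenbases of the one-site matrices. The squared moduli of its coefficients form a probability distribution whose marginals are these spectra. Its entropy is at most $\eta k$, so one of the probabilities is at least $e^{-\eta k}$. Together with (11), this proves the lemma with $C_0=2/a$. ∎

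Let $\mathcal H\cong\mathbb C^{10}$ be the space of complex skew-symmetric $5\times5$ matrices. We define $\|\cdot\|_1$ and $\|\cdot\|_2$ using the uniform probability measure on the 20 off-diagonal positions. For $\beta\ne0$, put $s(\beta)=\sqrt2\,\|\beta\|_{op}/\|\beta\|_F$, the scaled ratio of the operator and Frobenius norms.

**Lemma 6.** *The number $\theta=\max\{\|\beta\|_1\,s(\beta):\beta\in\mathcal H,\ \|\beta\|_2=1\}$ is smaller than 1.*

*Proof.* We have $\|\beta\|_1\le1$, with equality only if all off-diagonal entries have modulus 1. The nonzero singular values of a skew-symmetric matrix occur in equal pairs. Hence $s(\beta)\le1$, with equality only in rank 2. By compactness, it suffices to rule out both equalities holding at once.

In that case $\beta(a,b)=\det(z_a,z_b)$ for vectors $z_1,\dots,z_5\in\mathbb C^2$, and this determinant has modulus 1 whenever $a\ne b$. A linear map whose determinant has modulus 1 makes $z_1=(1,0)$ and $z_2=(0,1)$. Each other vector is then a unimodular multiple of $(1,\zeta_a)$, with $|\zeta_a|=1$ and $|\zeta_a-\zeta_b|=1$ for $a\ne b$. So $0,\zeta_3,\zeta_4,\zeta_5$ are four equidistant points in the plane, which is impossible. ∎

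We can now prove Proposition 3. Restrict each input to five equally spaced points on the main diagonal of $[0,1]^d$, including its endpoints. Let $X$ consist of the inputs with $a_i\ne b_i$ in every pair, equipped with the uniform measure. The group $H=S_2^k$ acts freely on $X$, and $\delta=1/4$.

For a feature (1) and $\tau\in H\setminus E_k$,
$$F(x)-F(\tau x)=\prod_{i=1}^k\big(\phi_{2i-1}(a_i)\phi_{2i}(b_i)-\phi_{2i-1}(b_i)\phi_{2i}(a_i)\big).\tag{12}$$
Each factor is a matrix in $\mathcal H$ of rank at most 2.

Let $W\mathbf F$ be $\epsilon$-stable, and let $A$ be one coordinate of $W\mathbf F(x)-W\mathbf F(\tau x)$. Then $\|A\|_\infty\le2$, and $A\in\mathcal H^{\otimes k}$ is a linear combination of $N$ products of the form (12).

Let $\beta=\beta_1\otimes\dots\otimes\beta_k$ with unit vectors $\beta_i\in\mathcal H$. Hölder's inequality gives
$$|\langle A,\beta\rangle|\le2\prod_i\|\beta_i\|_1.\tag{13}$$
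Next, view $A$ as a matrix with rows indexed by $(a_1,\dots,a_k)$ and columns by $(b_1,\dots,b_k)$. It vanishes outside $X$ and has rank at most $N2^k$. Its nuclear norm is therefore at most $\sqrt{N2^k}\,\|A\|_F$. Duality between the nuclear and operator norms gives
$$|\langle A,\beta\rangle|\le\sqrt N\,\|A\|_2\prod_is(\beta_i).\tag{14}$$

Choose $\beta$ by Lemma 5, with $b=10$ and $e^\eta=\theta^{-1/2}$. Multiplying (13) by (14), we obtain
$$N^{-C_0}\theta^{k/2}\|A\|_2^2\le2\sqrt N\,\theta^k\|A\|_2.$$
Hence $\|A\|_2^2\le4N^{2C_0+1}\theta^k$. Summing over the $N$ coordinates and applying Lemma 2 with $\epsilon\le1/10$ gives
$$4N^{2C_0+2}\,\theta^k\ge1/800.$$
Since $\theta<1$ and $C_0$ are absolute constants, $N\ge2^{ck}$ for all sufficiently large $k$. ∎

### 5.5 Consequences for Computation and Noise

Evaluating (1) term by term, as in [1], costs $|G|(n-1)$ multiplications per feature. For the groups of Proposition 1(2), a stable layer evaluated in this way costs $\Omega(n|G|^2)$ multiplications.

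For these groups, the Lipschitz condition can also be replaced by noise. Section 5.2 shows that, for any $N$ features with ranges of length at most 2, some $x\in X$ satisfies
$$\|\mathbf F(x)-\mathbf F(\tau x)\|_2^2\le CN/|G|.$$
Add independent Gaussian noise of variance $\sigma^2$ to each feature. The two noisy latent vectors then have total variation distance $O\big(\sqrt{N/(\sigma^2|G|)}\big)$. Thus no output map of any kind distinguishes these two orbits with constant advantage unless $N=\Omega(\sigma^2|G|)$.
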